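# Sparse Label Propagation with Wrong Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse label propagation (SLP) extends a few given labels to a weighted graph by minimizing total variation. It reproduces every given label, right or wrong. We study how far the wrong labels spread. On every connected graph, the values that SLP can assign to a node fill the interval between two generalized medians of the given labels, and every pair of such medians occurs. Consequently, if the true signal is constant and each label is wrong independently with probability $\eta\le1/2$, then each node is wrong with probability at most $2\eta-\eta^2$. This is the value for a chain graph. For clustered signals and every $\eta<1/2$, the same bound holds under a flow condition. With randomly placed labels it holds on every graph, up to an additional term of optimal order in the number of labels. In contrast, under the network nullspace property alone, an arbitrarily small noise rate can make SLP wrong at almost all unlabeled nodes. The main tool is an inequality for minimum cuts indexed by an odd cycle.

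## 1. Introduction

Many large datasets come with a graph that records which data points are similar, and with labels for only a few points. Semi-supervised methods use the graph to carry these labels to the other points. The labels are often supplied by annotators or sensors that make mistakes, and the graph carries a wrong label as readily as a correct one.

Jung, Hero, Mara and Jahromi (2016) proposed sparse label propagation (SLP), which returns a graph signal of least total variation (TV) among those that agree with the given labels. They name labelling errors as a typical feature of large datasets, but their guarantees assume exact labels. Since SLP treats every label as a hard constraint, we ask:

*If each given label is wrong with probability $\eta$, how often is a learned label wrong?*

On a chain graph the answer is easy. An unlabeled node can take any value between the labels of the nearest sampled nodes to its left and right. Away from cluster boundaries, an error is possible exactly when one of these two labels is wrong. This has probability $2\eta-\eta^2$.

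On a general graph a node can depend on all the labels, so one might expect much worse behaviour. We show that no graph is worse than the chain, apart from an effect of the cluster boundaries that we quantify. The recovery conditions of Jung et al. (2016) do not control this effect.

### 1.1 Existing Work

Jung et al. (2016) derive exact recovery from a network nullspace property, and Jung et al. (2019) give a condition in terms of network flows. For noisy labels, Jung, Tran and Mara (2018) replace the constraints by a penalty and bound the TV of the error by the total size of the noise. We keep the constraints and bound the probability of any error at a node.

For binary labels, SLP amounts to the mincut method of Blum and Chawla (2001). Its generalization bounds depend on the weight of the returned cut (Kleinberg, Sandler and Slivkins, 2004; Blum et al., 2004; Hanneke, 2006). With noise, this cut must separate the wrong labels from the correct ones, so its weight is no longer controlled by the true boundary. Our bounds involve only the true boundary. They are analogues of the nearest neighbour bound of Cover and Hart (1967), and they establish tempered overfitting in the sense of Mallinar et al. (2022).

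The reduction of TV minimization to minimum cuts is classical (Chambolle, 2005). Chatterjee and Ghoshal (2026) give pointwise minmax formulas for the penalized problem. When all minimum cuts are unique, work on mimicking networks implies that each node follows a single monotone self-dual rule (Chambers and Eppstein, 2010; Khan et al., 2012). We show that two rules always suffice when there are ties. Ties cannot be dismissed as degenerate, because an arbitrarily light boundary edge can resolve them in the wrong direction. Our cut inequality extends the known three-set form of submodularity (see Baswana and Pandey, 2025, Section 2.1) to all odd cycles.

We also use extremal set theory, in particular the matching theorem of Frankl (2013) and the stability method of Ellis, Keller and Lifshitz (2019a,b). For star graphs our question becomes a tail problem for weighted Bernoulli sums, to which Fokkink, Meester and Pelekis (2023) applied Frankl's theorem.

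### 1.2 Contributions and Outline

Section 2 defines the noise model. Section 3 characterizes all the ways in which the SLP solutions at one node can depend on the labels. Section 4 gives error bounds for fixed and for random sampling sets. Section 5 shows that these bounds are sharp and that the network nullspace property does not imply them. The proofs are in the Appendix.

### 1.3 Notation

The data graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is finite, undirected and connected, with at least two nodes and positive edge weights. For $X\subseteq\mathcal V$, let $c(X)$ be the total weight of the edges leaving $X$. For disjoint $A,B\subseteq\mathcal V$, put
$$\varphi(A,B):=\min\{c(X):A\subseteq X,\ X\cap B=\emptyset\}.$$
The edge connectivity is $\lambda:=\min\{c(X):\emptyset\ne X\ne\mathcal V\}$.

A family $\mathcal U$ of subsets of a finite set is *increasing* if it is closed under taking supersets. We write $\mu_q$ for the law of a random subset that contains each element independently with probability $q$, and $\mathbb E_q$ for the corresponding expectation.

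## 2. The Learning Problem with Wrong Labels

The true labels form a clustered graph signal $\mathbf x$. That is, there is a partition $\mathcal F=\{\mathcal C_1,\dots,\mathcal C_{|\mathcal F|}\}$ of $\mathcal V$ with $x[i]=a_l$ for $i\in\mathcal C_l$. The boundary $\partial\mathcal F$ consists of the edges between different clusters. Its weight is $\|\partial\mathcal F\|=\frac12\sum_l c(\mathcal C_l)$.

We observe labels $y_j$ on a nonempty sampling set $\mathcal M\subseteq\mathcal V$. An *SLP solution* is any
$$\hat{\mathbf x}\in\operatorname*{arg\,min}_{\mathbf z\in\mathbb R^{\mathcal V}}\ \sum_{\{u,v\}\in\mathcal E}W_{u,v}\,|z[u]-z[v]|\quad\text{s.t.}\quad z[j]=y_j\ \text{ for all }j\in\mathcal M.\tag{1}$$

**Noise Assumption.** *The events $\{y_j\ne x[j]\}$ are independent, and each has probability at most $\eta$. The values of the wrong labels are arbitrary and may be chosen jointly by an adversary.*

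Problem (1) can have many solutions. To cover every solver, we use the pessimistic error probability
$$\operatorname{err}(i):=\mathbb P\big(\hat x[i]\neq x[i]\text{ for some SLP solution }\hat{\mathbf x}\big).$$

## 3. What Does SLP Compute at a Node?

**Definition 1.** A *majority rule* on $\mathcal M$ is an increasing family $\mathcal A$ that contains exactly one of $S$ and $\mathcal M\setminus S$ for every $S\subseteq\mathcal M$. Its *median* is
$$\operatorname{med}_{\mathcal A}(\mathbf y):=\max_{S\in\mathcal A}\ \min_{j\in S}\ y_j .$$

Examples are a single label $y_j$, the ordinary median of an odd number of labels, and a median of such medians.

**Theorem 2.** *For every data graph, sampling set $\mathcal M$ and node $i$, there are majority rules $\mathcal A,\mathcal B$ on $\mathcal M$ with the following property. For all $\mathbf y\in\mathbb R^{\mathcal M}$, the values $\hat x[i]$ of the SLP solutions form the closed interval with endpoints*
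$$\operatorname{med}_{\mathcal A}(\mathbf y)\quad\text{and}\quad\operatorname{med}_{\mathcal B}(\mathbf y).$$
*Conversely, every pair of majority rules on $\mathcal M$ arises in this way from some data graph and node.*

The two medians play the roles of the left and right sampled neighbours in a chain. They lead to the same error bound.

**Corollary 3.** *If $\mathbf x$ is constant and $\eta\le1/2$, then $\operatorname{err}(i)\le2\eta-\eta^2$ for every data graph, sampling set and node.*

## 4. When is SLP Robust?

With several clusters, the boundary edges can reinforce the wrong labels. For a fixed sampling set we compare the weight of these edges with the flow that a node can send to the labels in its own cluster.

**Definition 4.** The *flow ratio* of an unsampled node $i$ in a cluster $\mathcal C$ is
$$\rho_i:=\varphi(\{i\},\mathcal M\cap\mathcal C)\,/\,c(\mathcal C),$$
with $\rho_i=\infty$ if $\mathcal C=\mathcal V$.

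**Theorem 5.** *For each $p\in(0,1/2)$ there is a number $L(p)$, depending only on $p$ and equal to $3$ for $p\le1/5$, such that the following hold.*

*(a) If $\rho_i>L(p)$ and $\eta\le p$, then $\operatorname{err}(i)\le2\eta-\eta^2$.*

*(b) If $1<\rho_i<\infty$, $r:=\lfloor2\rho_i/(\rho_i-1)\rfloor$ and $\eta\le1/(2r+1)$, then*
$$\operatorname{err}(i)\le1-(1-\eta)^r .$$
*For every such value of $\rho_i$, a star graph attains this bound.*

For small $\eta$, the worst possible amplification of the noise is therefore a step function of the flow ratio. It equals $4$ at $\rho_i=2$, it equals $3$ for $2<\rho_i\le3$, and it equals $2$ for all $\rho_i>3$.

The flow condition is restrictive on graphs with long boundaries, such as grids. It is not needed when the labels are placed at random.

**Theorem 6.** *Let $m\ge1$ and let $i_0,i_1,\dots,i_m$ be exchangeable random nodes. Let all nodes carry labels that satisfy the Noise Assumption, with the set of wrong labels independent of $(i_0,\dots,i_m)$. Run SLP with $\mathcal M=\{i_1,\dots,i_m\}$. If $0\le\eta<p<1/2$, then*
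$$\mathbb P\big(\hat x[i_0]\ne x[i_0]\text{ for some SLP solution}\big)\le2\eta-\eta^2+\frac{2L(p)}{(1-p)^2(p-\eta)}\cdot\frac{\|\partial\mathcal F\|}{\lambda\,(m+1)} .\tag{2}$$

This covers independent sampling from any distribution on the nodes, as well as uniform sampling without replacement. The graph enters only through $\|\partial\mathcal F\|/\lambda$. For $\eta\le1/10$, the choice $p=1/5$ makes the constant in (2) smaller than $94$. Section 5.1 shows that (2) is sharp apart from the constant in its last term.

The upper bounds of Corollary 3 and Theorems 5 and 6 have two extensions, which are verified after Lemma 8.

* **Additive noise.** Fix $t\ge0$, and suppose the events $\{y_j>x[j]+t\}$ are independent with probability at most $\eta$. Then the bounds hold for the event that some solution has $\hat x[i]>x[i]+t$. For i.i.d. noise with $\eta$ equal to its tail probability at $t$, the term $2\eta-\eta^2$ is the tail of the larger of two noise variables.
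* **Other label spaces.** The bounds hold for labels in any metric space, with $|z[u]-z[v]|$ replaced by the distance. This includes vector-valued and multi-class labels.

## 5. Extremal Examples

In all three examples $y_j=x[j]+\xi_j$, where the $\xi_j$ are independent Bernoulli variables with mean $\eta$.

### 5.1 Cycle Graph

Take a cycle with unit weights and split it into $k\ge2$ equal arcs with values $a_l=2l$. Then $\lambda=2$ and $\|\partial\mathcal F\|=k$. Draw $i_0,\dots,i_m$ uniformly without replacement, where $m\ge2$ and $k\le m+1\le|\mathcal V|$. All solutions are correct at $i_0$ exactly when its two sampled neighbours lie in its arc and have correct labels.

The $m+1$ points occupy at least $(1-1/e)k$ arcs in expectation. They occupy only one arc with probability at most $k^{-m}\le1/4$. Otherwise each occupied arc contains a point with a neighbouring point in another arc. The expected number of such points is thus at least $(1-1/e)k-1/4\ge k/2$. By exchangeability, the left side of (2) is at least
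$$2\eta-\eta^2+(1-\eta)^2\,\frac{\|\partial\mathcal F\|}{\lambda\,(m+1)} .$$

### 5.2 Star Graph

Let a cluster with value $0$ consist of a centre $i$ and $n$ sampled leaves, attached by unit weights. Join $i$ by an edge of weight $n/\rho$, with $\rho>1$, to a sampled node that forms a second cluster with value $1$. Then $\rho_i=\rho$. The value $\hat x[i]$ is a weighted median, so
$$\operatorname{err}(i)=\mathbb P\big(\operatorname{Bin}(n,\eta)\ge n(1-1/\rho)/2\big).$$

For $n=\lfloor2\rho/(\rho-1)\rfloor$ the threshold lies in $(0,1]$, which gives equality in Theorem 5(b). If $\rho>3$, then $n=2$ and the solution is unique. Thus the value $2\eta-\eta^2$ also occurs without ties.

If $\rho<1/(1-2\eta)$, then $\operatorname{err}(i)\to1$ as $n\to\infty$. Hence $L(p)\ge1/(1-2p)$, and Theorem 5(a) does not extend to $p=1/2$.

### 5.3 Caterpillar Graph

Fix $\kappa\ge2$ and put $w_j=(2\kappa)^{-j}$. We build two clusters.

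* The first has value $0$. It consists of a path $u_0,u_1,\dots,u_n$ and a leaf $t_j$ at each $u_j$ with $j\ge1$. The edges $\{u_{j-1},u_j\}$ and $\{t_j,u_j\}$ have weight $w_j$.
* The second has value $1$. It consists of two nodes $o,t$ joined by an edge of weight $1$.

The boundary edges are $\{u_j,o\}$ for $j\ge1$, with weights $w_j/\kappa$. The sampling set is $\{u_0,t_1,\dots,t_n,t\}$.

Both ends of each boundary edge are joined to a sampled node by an edge at least $\kappa$ times as heavy. So $\mathcal M$ resolves the partition in the sense of Jung et al. (2016). Moreover, every $\mathbf z$ that vanishes on $\mathcal M$ satisfies
$$\kappa\sum_j\frac{w_j}{\kappa}\,|z[u_j]-z[o]|\le\sum_jw_j\,|z[u_j]-z[t_j]|+|z[o]-z[t]| .$$
Thus the TV of $\mathbf z$ off the boundary is at least $\kappa$ times its TV on the boundary. This is their network nullspace property, with the factor $2$ strengthened to $\kappa$.

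For any solution, the set $X=\{\hat x>1/2\}$ is a minimum cut given its sampled nodes (Lemma 8). It contains $t$. It therefore contains $o$, since the boundary has weight less than $1$. If $X$ contains $u_{j-1}$ or $t_j$, then it contains $u_j$, because $w_j+w_j/\kappa>w_j+w_{j+1}$.

Hence *every* solution is wrong at $u_j$ with probability at least $1-(1-\eta)^{j+1}$. For any $\eta>0$ and any $\kappa$, the expected fraction of wrong unlabeled nodes tends to $1$ as $n\to\infty$.

## 6. Conclusions

At each node, the SLP solutions range between two generalized medians of the labels. Wrong labels alone therefore cause errors with probability at most $2\eta-\eta^2$. Cluster boundaries can amplify the noise without limit, even under the network nullspace property. A large flow ratio prevents this, and random sampling limits the excess error to order $\|\partial\mathcal F\|/(\lambda m)$.

Our proof gives no explicit value of $L(p)$ for $p>1/5$. A recent computer-assisted theorem of Bence-Muk (2026, Theorem 1.4), on which we do not rely, extends the value $L=3$ to $p\le1/3$. We do not know whether $L(p)$ can be taken of order $1/(1-2p)$.

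## Appendix - Proof of Main Results

The proofs have three parts. First we attach to each node an increasing family, which contains every set of wrong labels that can cause an error there. Then a cut inequality shows that this family has no short odd cycle of disjoint sets. Finally we bound the measure of families without such cycles.

Throughout we use submodularity: $c(X\cup X')+c(X\cap X')\le c(X)+c(X')$. For disjoint $T,K\subseteq\mathcal V$ and $S\subseteq T$, define the cost of forcing $K$ to the side of $S$ by
$$\delta_T(K\mid S):=\varphi(S\cup K,T\setminus S)-\varphi(S,T\setminus S).$$
We often write $i$ for $\{i\}$.

**Lemma 7.** *(a) The minimum defining $\varphi(A,B)$ has a largest minimizer $X(A,B)$. If $A\subseteq A'$ and $B\supseteq B'$, then $X(A,B)\subseteq X(A',B')$.*

*(b) The cost $\delta_T(K\mid S)$ lies in $[0,c(K)]$ and is non-increasing in $S$.*

*Proof.* (a) Let $X,X'$ be minimizers for $(A,B)$ and $(A',B')$. Then $X\cap X'$ is feasible for the first problem and $X\cup X'$ is feasible for the second. By submodularity both are minimizers. Taking the two problems equal gives the first claim, and the general case gives the second.

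(b) Adding a constraint cannot lower a minimum, and $c(X\cup K)\le c(X)+c(K)$. This gives the range. Let $S\subseteq S'$, and let $X,X'$ be minimizers for $(S\cup K,T\setminus S)$ and $(S',T\setminus S')$. Their union is feasible for $(S'\cup K,T\setminus S')$ and their intersection for $(S,T\setminus S)$. Submodularity gives $\delta_T(K\mid S')\le\delta_T(K\mid S)$. ∎

For a cluster $\mathcal C$ and a node $i\in\mathcal C\setminus\mathcal M$, put $T=\mathcal M\cap\mathcal C$, $O=\mathcal V\setminus\mathcal C$ and
$$\mathcal U_i:=\{S\subseteq T:\ i\in X(S\cup O,T\setminus S)\}.\tag{3}$$
This family is increasing by Lemma 7(a).

**Lemma 8.** *(a) For every SLP solution and every $\tau$, the set $\{\hat x>\tau\}$ is a minimizer for $\varphi(\{y>\tau\},\{y\le\tau\})$. There is a largest solution $\bar{\mathbf x}$, and $\{\bar x>\tau\}=X(\{y>\tau\},\{y\le\tau\})$.*

*(b) $\operatorname{err}(i)\le\mu_\eta(\mathcal U_i)$.*

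*Proof.* (a) The TV of a feasible signal $\mathbf z$ is
$$\int c(\{z>\tau\})\,d\tau\ \ge\ \int\varphi(\{y>\tau\},\{y\le\tau\})\,d\tau .$$
The sets $X(\{y>\tau\},\{y\le\tau\})$ decrease from $\mathcal V$ to $\emptyset$ and are right-continuous in $\tau$. They are therefore the level sets of a feasible signal $\bar{\mathbf x}$, which attains equality. Hence every solution attains equality. Both integrands are right-continuous step functions, so they then agree at every $\tau$.

(b) Let $S=T\cap\{y>\tau\}$. By (a) and Lemma 7(a), every solution satisfies
$$\{\hat x>\tau\}\subseteq X(S\cup O,T\setminus S).\tag{4}$$
Apply (4) with $\tau=x[i]$, and again after negating all labels. An error at $i$ then implies that the set of wrong labels in $T$ belongs to $\mathcal U_i$. This set is stochastically dominated by $\mu_\eta$, and $\mathcal U_i$ is increasing. ∎

The error bounds use SLP only through Lemma 8(b). For additive noise, the same bound follows from (4) with $\tau=x[i]+t$.

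For labels in a metric space, let $S$ be the set of wrong labels in $T$. Put $X=X(S\cup O,T\setminus S)$ and $R=\mathcal V\setminus X$. Since $X$ is the largest minimizer, every nonempty $Y\subseteq R\setminus\mathcal M$ has strictly more edge weight to $R\setminus Y$ than to $X$. The function $f(u)=\operatorname{dist}(\hat x[u],x[i])$ on $R$ vanishes on $R\cap\mathcal M$. If $f\not\equiv0$, integrating over its level sets gives
$$\sum_{\{u,v\}\subseteq R}W_{u,v}|f(u)-f(v)|>\sum_{u\in R,\,v\in X}W_{u,v}f(u).$$
Resetting $\hat{\mathbf x}$ to $x[i]$ on $R$ saves at least the left side and costs at most the right side, which contradicts optimality. So an error at $i$ again implies $S\in\mathcal U_i$.

We now come to the cut inequality.

**Definition 9.** An *odd cycle* in a family is a sequence $S_1,\dots,S_\ell$ of members, with $\ell\ge3$ odd, in which cyclically consecutive members are disjoint. Members may repeat. In particular, a family containing $\emptyset$ has an odd cycle of length $3$.

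**Lemma 10.** *Let $i\notin T$ and $S_1,\dots,S_\ell\subseteq T$, with $\ell\ge3$.*

*(a) If the $S_t$ form an odd cycle, then $\sum_t\delta_T(i\mid S_t)\ge\varphi(i,T)$.*

*(b) If the $S_t$ are pairwise disjoint, then $\sum_t\delta_T(i\mid S_t)\ge(\ell-2)\,\varphi(i,T)$.*

*Proof.* Let $X_t$ be a minimizer for $\varphi(S_t\cup i,T\setminus S_t)$, and put $I(v)=\{t\in\mathbb Z_\ell:v\in X_t\}$. Then $I(i)=\mathbb Z_\ell$. We will construct a map $\theta$ from subsets of $\mathbb Z_\ell$ to subsets of $\mathbb Z_\ell\cup\Sigma$, where $\Sigma$ is a set of new symbols, such that:

1. adding one index to $I$ changes $\theta(I)$ in exactly one element;
2. $\theta(I(v))=I(v)$ for $v\in T$;
3. $\theta(\mathbb Z_\ell)=\Sigma$.

Given such a map, put $P_s=\{v:s\in\theta(I(v))\}$. Property 1 gives $|\theta(I)\triangle\theta(I')|\le|I\triangle I'|$, and hence
$$\sum_tc(X_t)=\sum_{\{u,v\}\in\mathcal E}W_{u,v}\,|I(u)\triangle I(v)|\ \ge\ \sum_{t\in\mathbb Z_\ell}c(P_t)+\sum_{s\in\Sigma}c(P_s).$$
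By property 2, $P_t\cap T=S_t$, so $c(P_t)\ge\varphi(S_t,T\setminus S_t)$. For $s\in\Sigma$, properties 2 and 3 show that $P_s$ avoids $T$ and contains $i$, so $c(P_s)\ge\varphi(i,T)$. Therefore $\sum_t\delta_T(i\mid S_t)\ge|\Sigma|\,\varphi(i,T)$.

(a) Take $\Sigma=\{*\}$ and $\theta(\mathbb Z_\ell)=\{*\}$. Split any proper subset $I$ into maximal runs of cyclically consecutive indices. Let $\theta(I)$ consist of the first index of each run of odd length. For $v\in T$, all runs of $I(v)$ have length one, which gives property 2.

To check property 1, add an index $t$ to $I$. If this completes $\mathbb Z_\ell$, then $I$ was one run of even length $\ell-1$, and $\theta$ changes from $\emptyset$ to $\{*\}$. Otherwise $t$ joins a preceding run of length $a\ge0$ to a following run of length $b\ge0$. The change in $\theta$ is as follows.

| $a$ | $b$ | change in $\theta$ |
|---|---|---|
| even | even | $t-a$ is added |
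| odd | even | $t-a$ is removed |
| any | odd | $t+1$ is removed |

(b) Take $\Sigma=\{*_3,\dots,*_\ell\}$. Let $\theta(I)=I$ if $|I|\le1$, and let $\theta(I)=\{*_s:3\le s\le|I|\}$ otherwise. Since $|I(v)|\le1$ for $v\in T$, all three properties hold. ∎

Next we bound the measure of families without short odd cycles. We use four known facts.

**(F1)** For a nonempty increasing family $\mathcal A$, the function $q\mapsto\log_q\mu_q(\mathcal A)$ is non-increasing on $(0,1)$ (Ellis et al., 2019b, Lemma 2.6).

**(F2)** Two increasing families are nonnegatively correlated under $\mu_q$, and so are their complements (Harris, 1960).

**(F3)** If $n\ge(2r+1)k-r$, then a family of $k$-subsets of an $n$-set with no $r+1$ pairwise disjoint members has size at most $\binom nk-\binom{n-r}k$ (Frankl, 2013).

**(F4)** For all $\zeta,\beta>0$ there is $\varepsilon>0$ with the following property. Let $\mathcal A$ be nonempty and increasing, put $\nu(u)=\mu_u(\mathcal A)$, and let $1/2\le u\le1-\zeta$. If $u\nu'(u)/\nu(u)\le\log_u\nu(u)+\varepsilon$, then $\mu_u(\mathcal A\triangle\{S:S\supseteq J\})\le\beta$ for some set $J$. This is a qualitative form of Theorem 1.8 of Ellis et al. (2019a), with the total influence written as $\nu'$ by Russo's formula.

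Suppose that $\mathcal U\subseteq2^T$ contains neither $\emptyset$ nor $r+1$ pairwise disjoint members. Apply (F3) to those $\lfloor qn\rfloor$-subsets of an $n$-set containing $T$ whose trace on $T$ lies in $\mathcal U$. Letting $n\to\infty$ gives the standard consequence
$$\mu_q(\mathcal U)\le1-(1-q)^r\qquad\text{for }q\le1/(2r+1).\tag{5}$$

For an increasing family $\mathcal U\ne2^T$, the dual family $\mathcal U^*=\{T\setminus S:S\notin\mathcal U\}$ is increasing, and $\mu_{1-q}(\mathcal U^*)=1-\mu_q(\mathcal U)$. By (F1),
$$e(q):=\frac{\log(1-\mu_q(\mathcal U))}{\log(1-q)}\quad\text{is non-decreasing in }q.\tag{6}$$

**Lemma 11.** *Let $\mathcal U$ be increasing.*

*(a) If $\mathcal U$ has no odd cycle, then $\mu_q(\mathcal U)\le2q-q^2$ for $q\le1/2$.*

*(b) If $0<\eta\le q<1$ and $\mu_\eta(\mathcal U)=2\eta-\eta^2+\varepsilon$ with $\varepsilon>0$, then $\mu_q(\mathcal U)\ge2q-q^2+(1-q)^2\varepsilon$.*

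*Proof.* (a) The graph that joins disjoint members of $\mathcal U$ is bipartite. Taking the up-closures of its colour classes, we cover $\mathcal U$ by two increasing families without disjoint pairs. The rest is the usual argument for such unions (Kleitman, 1966; Ellis and Lifshitz, 2019). Each family has $\mu_{1/2}\le1/2$, hence $\mu_q\le q$ by (F1). Then (F2) gives $1-\mu_q(\mathcal U)\ge(1-q)^2$.

(b) We may assume $\mathcal U\ne2^T$. Put $s=\log(1-q)/\log(1-\eta)\ge1$. By (6),
$$1-\mu_q(\mathcal U)\le\big((1-\eta)^2-\varepsilon\big)^s\le(1-q)^2(1-\varepsilon)^s\le(1-q)^2(1-\varepsilon).\qquad∎$$

Below $1/2$, it suffices to exclude odd cycles up to a length that does not depend on the ground set.

**Lemma 12.** *For each $p\in(0,1/2)$ there is $L(p)\ge3$ such that every increasing family with no odd cycle of length at most $L(p)$ has $\mu_q\le2q-q^2$ for all $q\le p$. For $p\le1/5$ one can take $L(p)=3$.*

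*Proof.* The last claim is (5) with $r=2$. In general, by Lemma 11(b) it suffices to treat $q=p$. Suppose the lemma fails. Then for every $n\ge2$ there is an increasing family $\mathcal U$, on some ground set $T$, with $e(p)>2$ and no odd cycle of length at most $2^n$. Fix $p'\in(p,1/2)$ and let $n\to\infty$.

*Step 1: an approximate bound.* Let $\pi:T\to\{1,\dots,n\}$ be a uniformly random map. Put $\mathcal U^\pi=\{R:\pi^{-1}(R)\in\mathcal U\}$, an increasing family on $\{1,\dots,n\}$. A shortest odd cycle in $\mathcal U^\pi$ would have length at most $2^n$, and its preimages would form an odd cycle in $\mathcal U$. So $\mathcal U^\pi$ has no odd cycle, and $\mu_{1/2}(\mathcal U^\pi)\le3/4$ by Lemma 11(a).

For fixed $R$, the set $\pi^{-1}(R)$ has law $\mu_{|R|/n}$. Averaging over $\pi$ gives $\mathbb E\,\mu_Q(\mathcal U)\le3/4$, where $nQ\sim\operatorname{Bin}(n,1/2)$. Put $q_n=1/2-n^{-1/4}$. By monotonicity and Chebyshev's inequality, $\mu_{q_n}(\mathcal U)\le3/4+o(1)$. With (6) we obtain
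$$2<e(p)\le e(p')\le e(q_n)\le2+o(1).$$

*Step 2: two dominant elements.* By the mean value theorem, some $q\in(p,p')$ has $e'(q)=o(1)$. Put $u=1-q$ and $\nu(u)=\mu_u(\mathcal U^*)$. Differentiating (6) gives
$$u\nu'(u)/\nu(u)-\log_u\nu(u)=u\log(1/u)\,e'(q)=o(1).$$
By (F4), there is a set $J$ with $\mu_u(\mathcal U^*\triangle\{S:S\supseteq J\})=o(1)$. Hence $u^{|J|}=u^{e(q)}+o(1)=u^2+o(1)$. Since $1/2\le u\le1-p$, this forces $J=\{j,j'\}$ for large $n$. In terms of $\mathcal U$,
$$\mu_q\big(\mathcal U\triangle\{S:S\cap J\ne\emptyset\}\big)=o(1).\tag{7}$$

*Step 3: a short odd cycle.* On the ground set $T'=T\setminus J$ define
$$\mathcal D=\{S\subseteq T':S\in\mathcal U\},\qquad\mathcal H=\{S\subseteq T':S\cup j\notin\mathcal U\ \text{ or }\ S\cup j'\notin\mathcal U\}.$$
By (7), $\gamma:=\mu_q(\mathcal D)=o(1)$. Since $e(q)>2$,
$$2q-q^2<\mu_q(\mathcal U)\le2q-q^2+(1-q)^2\gamma-q(1-q)\mu_q(\mathcal H).$$
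Thus $\gamma>0$ and $\mu_q(\mathcal H)<\gamma/p$. The family $\mathcal D$ is increasing, so (F1) gives
$$\mu_{1-q}(\mathcal D)\ge\gamma^{\log(1-q)/\log q}\ge\gamma^\alpha,\qquad\alpha:=\frac{\log(1-p')}{\log p'}<1.$$

Fix $\ell=2h+1$ with $h/\ell\ge p'$. Build random sets $S_t\subseteq T'$, for $t\in\mathbb Z_\ell$, by treating the elements of $T'$ independently. With probability $q\ell/h$, an element picks a uniform $t\in\mathbb Z_\ell$ and joins $S_{t+2},S_{t+4},\dots,S_{t+2h}$. Otherwise it joins no set. Cyclically consecutive sets are then disjoint, and each $S_t$ has law $\mu_q$.

The probability that $T'\setminus S_1\in\mathcal D$ and no $S_t$ lies in $\mathcal H$ is at least $\gamma^\alpha-\ell\gamma/p$. This is positive for large $n$. For such an outcome,
$$T'\setminus S_1,\quad S_1\cup j,\quad S_2\cup j',\quad S_3\cup j,\quad\dots,\quad S_\ell\cup j,\quad S_1\cup j'$$
is an odd cycle of length $\ell+2$ in $\mathcal U$. This is a contradiction once $2^n\ge\ell+2$. ∎

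We can now prove the main results, with $L(p)$ taken from Lemma 12.

**Proof of Theorem 2 and Corollary 3.** For $i\in\mathcal M$, take $\mathcal A=\mathcal B=\{S:i\in S\}$; here $\operatorname{err}(i)\le\eta$. For $i\notin\mathcal M$, use (3) with $\mathcal C=\mathcal V$, so that
$$\mathcal U_i=\{S:i\in X(S,\mathcal M\setminus S)\}=\{S:\delta_{\mathcal M}(i\mid S)=0\}.$$
Since $\varphi(i,\mathcal M)>0$, Lemma 10(a) shows that $\mathcal U_i$ has no odd cycle. Corollary 3 follows from Lemmas 8(b) and 11(a).

Properly two-colour the graph that joins disjoint members of $\mathcal U_i$. Let $\mathcal A$ and $\mathcal B$ be the colour classes, each enlarged by all isolated vertices. Neither contains a disjoint pair.

The complement of a minimizer for $(S,\mathcal M\setminus S)$ is a minimizer for $(\mathcal M\setminus S,S)$. So $\mathcal U_i$ contains at least one of $S$ and $\mathcal M\setminus S$. If it contains both, they are adjacent and have different colours. If it contains only $S$, then $S$ is isolated, because $\mathcal U_i$ is increasing. Thus $\mathcal A$ contains exactly one set from each complementary pair. It is also increasing: if $S\in\mathcal A$ and $S\subseteq S'$, then $\mathcal M\setminus S'$ is disjoint from $S$, so $S'\in\mathcal A$. The same holds for $\mathcal B$. Hence $\mathcal U_i=\mathcal A\cup\mathcal B$ is a union of two majority rules.

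By Lemma 8(a), $\bar x[i]>\tau$ if and only if $\{y>\tau\}\in\mathcal A\cup\mathcal B$. Also, $\operatorname{med}_{\mathcal A}(\mathbf y)>\tau$ if and only if $\{y>\tau\}\in\mathcal A$. So the largest value of $\hat x[i]$ is the larger of the two medians. Definition 1 gives $\operatorname{med}_{\mathcal A}(-\mathbf y)=-\operatorname{med}_{\mathcal A}(\mathbf y)$, so the smallest value is the smaller median. The solution set is convex, so all values in between occur.

For the converse, we use the fact that every majority rule is computed by a formula of three-input majority gates, possibly consisting of a single variable (Post, 1941). Take formulas for $\mathcal A$ and $\mathcal B$. Create one node for each gate, and identify the variables with the nodes of $\mathcal M$. Join a new node $i$ to the two outputs with weight $1$. Join each gate at depth $d$ to its three inputs with weight $2^d$, where output gates have depth $1$. Add a path through $\mathcal M$ to make the graph connected, and merge parallel edges by adding their weights.

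In a minimizer for $(S,\mathcal M\setminus S)$, every gate agrees with the majority of its inputs. Otherwise moving it would save at least $2^d-2^{d-1}$. The two outputs therefore record whether $S\in\mathcal A$ and whether $S\in\mathcal B$. Node $i$ follows them if they agree, and can be put on either side if they disagree. Hence $\mathcal U_i=\mathcal A\cup\mathcal B$, and the interval formula follows as above. ∎

**Proof of Theorem 5.** If $S\in\mathcal U_i$, then $X(S\cup O,T\setminus S)$ is feasible for $(S\cup i,T\setminus S)$. By Lemma 7(b),
$$\delta_T(i\mid S)\le\delta_T(O\mid S)\le c(O)=c(\mathcal C).$$

(a) By Lemma 10(a), an odd cycle of length $\ell$ in $\mathcal U_i$ implies $\varphi(i,T)\le\ell\,c(\mathcal C)$, that is, $\rho_i\le\ell$. So there is no odd cycle of length at most $L(p)$. Apply Lemmas 12 and 8(b).

(b) Suppose $\mathcal U_i$ has $\ell\ge3$ pairwise disjoint members, where $\emptyset$ may be repeated. Lemma 10(b) gives $(\ell-2)\rho_i\le\ell$, that is, $\ell\le r$. In particular $\emptyset\notin\mathcal U_i$. Apply (5) and Lemma 8(b). Section 5.2 gives equality. ∎

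**Proof of Theorem 6.** We may assume $\eta>0$, since the case $\eta=0$ follows by letting $\eta\downarrow0$. We first prove a leave-one-out bound.

Fix a set $U$ of at least two nodes. For $i\in U$, let $\mathcal U_i$ be the family (3) for the sampling set $U\setminus i$, and put
$$\varepsilon_i:=\max\{0,\ \mu_\eta(\mathcal U_i)-(2\eta-\eta^2)\}.$$
Fix a cluster $\mathcal C$, and now write $T=U\cap\mathcal C$ and $O=\mathcal V\setminus\mathcal C$. By Lemma 7(b), the function $\Delta(S):=\delta_T(O\mid S)$ is non-increasing, with values in $[0,c(\mathcal C)]$. For $i\in T$ and $S\subseteq T\setminus i$, put
$$g_i(S):=\Delta(S)-\Delta(S\cup i)\ge0 .$$

Let $S\in\mathcal U_i$ and $B=T\setminus(S\cup i)$. Some minimizer for $(S\cup O,B)$ contains $i$, so
$$\varphi(S\cup O\cup i,B)\le\varphi(S\cup O,B\cup i).$$
By the definition of $\Delta$, this says that $\varphi(S\cup i,B)-\varphi(S,B\cup i)\le g_i(S)$. Since $\varphi(S,B)=\min\{\varphi(S\cup i,B),\varphi(S,B\cup i)\}$, we obtain
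$$\delta_{T\setminus i}(i\mid S)\le g_i(S)\qquad\text{for }S\in\mathcal U_i.\tag{8}$$

Write $L=L(p)$. If $|T|\ge2$, then $\varphi(i,T\setminus i)\ge\lambda$. The family $\{S:\delta_{T\setminus i}(i\mid S)<\lambda/L\}$ is increasing by Lemma 7(b), and it has no odd cycle of length at most $L$ by Lemma 10(a). By (8), every member of $\mathcal U_i$ outside this family has $g_i\ge\lambda/L$. Lemma 12 and Markov's inequality give
$$\mu_q(\mathcal U_i)\le2q-q^2+\frac L\lambda\,\mathbb E_q\,g_i\qquad\text{for }q\le p.\tag{9}$$
If $T=\{i\}$, then $O\ne\emptyset$ and $g_i(\emptyset)=\varphi(O,i)\ge\lambda$, so (9) holds trivially.

Comparing (9) with Lemma 11(b), we get
$$(1-p)^2\varepsilon_i\le\frac L\lambda\,\mathbb E_q\,g_i\qquad\text{for all }q\in[\eta,p].$$
Differentiating the product measure gives $\sum_{i\in T}\mathbb E_q\,g_i=-\frac{d}{dq}\mathbb E_q\Delta$. Summing over $i\in T$ and integrating over $[\eta,p]$ therefore yields
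$$(1-p)^2(p-\eta)\sum_{i\in T}\varepsilon_i\le\frac L\lambda\big(\mathbb E_\eta\Delta-\mathbb E_p\Delta\big)\le\frac L\lambda\,c(\mathcal C).$$
Summing over the clusters gives
$$\sum_{i\in U}\varepsilon_i\le\frac{2L}{(1-p)^2(p-\eta)}\cdot\frac{\|\partial\mathcal F\|}{\lambda}.\tag{10}$$

By exchangeability, the left side of (2) is the average over $t=0,\dots,m$ of the probability of an error at $i_t$ when the other $m$ points are sampled. Condition on the sequence, and let $U$ be its set of nodes. If the node $i_t$ occurs more than once, it is sampled, and its error probability is at most $\eta\le2\eta-\eta^2$. Otherwise $|U|\ge2$ and the sampling set is $U\setminus i_t$, so Lemma 8(b) bounds the error probability by $2\eta-\eta^2+\varepsilon_{i_t}$. Averaging over $t$ and using (10) proves (2). ∎
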